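# The Optimal Convergence Rate of the Distributed Gradient Method for Smooth Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast the standard distributed gradient algorithm can be made on smooth convex costs by choosing its step sizes. Jakovetić, Xavier, and Moura gave the rate $O(1/k^{2/3})$ for costs with bounded gradients, and no power-law step size improves on it. We show that the same recursion, with an explicit non-monotone step size, has the rate $O((\log k/k)^p)$ at every agent, where $p=\log_2(1+\sqrt2)\approx1.2716$. Gradients need not be bounded. We also prove that no predetermined nonnegative step size does better, on any network whose weight matrix does not average exactly. For large $k$ the two bounds agree up to an absolute constant, including the logarithm and the dependence on the network.**

***Keywords*— Consensus, Distributed optimization, Gradient methods, Lower bounds, Silver step sizes.**

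## I. Introduction

A connected network of $N$ agents seeks a minimizer of the average of $N$ private convex costs. In the algorithm of Nedić and Ozdaglar [2], every agent keeps one vector, mixes it with those of its neighbors, and subtracts a multiple of its own gradient.

For costs with Lipschitz and bounded gradients, Jakovetić, Xavier, and Moura [1] gave the rate $O(1/k^{2/3})$ for this algorithm. The exponent is the best possible for step sizes $c/(k+1)^\tau$ [3]. Koloskova et al. [4] obtained the same exponent for a close variant without bounded gradients. Nested methods take several consensus rounds per gradient step [5], [6], but their constant step size limits them to order $1/k$ at best. Other improvements change the recursion. EXTRA [7] and gradient tracking [8] add a state variable and reach $O(1/k)$, and momentum with repeated consensus reaches $1/k^2$ up to logarithms [3].

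**Main contribution.** We keep the recursion of [1], [2] and optimize over all nonnegative step sizes. We show that the best worst-case optimality gap after $k$ iterations is of order
$$LR^2\left(\frac{\log k}{k\log(1/\mu)}\right)^{p},\qquad p=\log_2(1+\sqrt2).$$
Here $L$ is the smoothness constant, $R$ bounds the initial distance to a solution, and $\mu$ is the contraction factor of one consensus round. The plain algorithm can therefore beat the $O(1/k)$ guarantees of [7], [8], although it cannot match momentum methods.

The closest work concerns centralized gradient descent. Altschuler and Parrilo [9] obtained $O(k^{-p})$ with their silver step sizes. Following [12]–[14], Jeong and Hong [15] proved a matching lower bound. Our step size combines the silver steps with logarithmically many consensus rounds, a device used in [3]. Most of our work goes into showing that the logarithm is unavoidable. This does not follow from [15] directly, because a schedule can fill its consensus rounds with tiny gradient steps, and we must prove that these do not help.

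**Paper organization.** Section II gives the model and the step size, and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI concludes.

**Notation.** We write $\rho=1+\sqrt2$ and $q=1/p$, so that $\rho^2=2\rho+1$ and $\rho^q=2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The one-sided Huber function $\mathcal H_\delta$ is defined by $\mathcal H_\delta(0)=0$ and $\mathcal H_\delta'(u)=\min\{\max\{u,0\},\delta\}$. The symbol $\square$ denotes infimal convolution, $\psi^*$ is the conjugate of $\psi$, and $J=\mathbf 1\mathbf 1^\top/N$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Model and Distributed Gradient Algorithm

### A. Optimization and network models

The agents minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$. This is the cost of [1] divided by $N$.

**Assumption 1 (Optimization model).** Each $f_i$ is convex and $L$-smooth. The function $f$ has a minimizer $x^\star$, with value $f^\star$, such that $\|x^\star\|\le R$ and $\frac1N\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$. Here $L,R,\zeta>0$.

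The costs of [1], whose gradients are bounded by $G$, satisfy this with $\zeta=G$.

**Assumption 2 (Network model).** The weight matrix $W$ is symmetric and stochastic, and $\mu:=\|W-J\|\in(0,1)$.

We put $\chi=1/\log(1/\mu)$, which is at most $1/(1-\mu)$.

### B. Distributed gradient algorithm

Starting from $x_i(0)=0$, the agents iterate
$$x_i(k+1)=\sum_jW_{ij}x_j(k)-\alpha_k\nabla f_i(x_i(k)).\tag{1}$$
Every iteration, including one with $\alpha_k=0$, counts as one communication round.

**Step size.** Let $2^{v(t)}$ be the largest power of two dividing $t$. The silver steps [9] are $h_t=1+\rho^{v(t+1)-1}$, $t\ge0$. Fix $\omega\ge\sqrt N(1+\zeta/(LR))$ and set
$$k_0=0,\qquad k_{t+1}=k_t+1+\left\lceil\chi\log\big(\omega(t+2)^5\big)\right\rceil,\qquad \alpha_{k_t}=\frac{h_t}{2L}.\tag{2}$$
All other $\alpha_k$ are zero.

**Local output.** In place of a running average, agent $i$ reports the stored iterate $\hat x_i(k)=x_i(k_n)$. Here $n$ is the largest integer of the form $2^j-1$ with $k_n\le k$.

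## III. Convergence Rate: Statement of the Results

**Theorem 1.** *Under Assumptions 1 and 2, algorithm (1) with step size (2) satisfies, for every agent $i$ and every $k\ge1$,*
$$f(\hat x_i(k))-f^\star\le3LR^2\left(\frac{4+2\chi\log\omega+10\chi\log(2k+2)}{k}\right)^p.$$
*If $k$ is known in advance and the steps from time $k_n$ on are set to zero, the bound also holds for the last iterate $x_i(k)$.*

The agents need not know $R$ or $\zeta$. The choice $\omega=2\sqrt N$ is always admissible, with $R=\max\{\|x^\star\|,\zeta/L\}$.

For $\alpha\in[0,\infty)^k$, let $\mathcal E_k(\alpha)$ be the supremum of $\max_if(x_i(k))-f^\star$ over all dimensions $d$ and all costs satisfying Assumption 1.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $W$ satisfying Assumption 2, all $L,R,\zeta>0$, and all sufficiently large $k$,*
$$\inf_{\alpha\in[0,\infty)^k}\mathcal E_k(\alpha)\ge cLR^2\left(\frac{\chi\log k}{k}\right)^p.$$

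The step sizes in Theorem 2 may depend on $k,W,L,R$, and $\zeta$. Its worst case is over the class of Theorem 1, which has no uniform gradient bound. We have not tried to optimize $c$ or the threshold on $k$.

## IV. Convergence Rate: Proof of the Upper Bound

We show that the network average follows an inexact silver iteration, and then bound the inexactness. By scaling the costs, we assume $L=1/2$ in this section.

### A. Inexact oracle framework

Write $x_{it}=x_i(k_t)$ and $G_{it}=\nabla f_i(x_{it})$. Let $y_t$ and $g_t$ be their averages over $i$, so that $y_{t+1}=y_t-h_tg_t$. Following [1], [3], which build on [17], define
$$\phi_t=\frac1N\sum_i\big[f_i(x_{it})+\langle G_{it},y_t-x_{it}\rangle\big]-f^\star,\qquad D_t^2=\frac1N\sum_i\|x_{it}-y_t\|^2.$$
We also allow the index $\star$, with $x_{i\star}=x^\star$. Then $g_\star=0$ and $\phi_\star=D_\star=0$. Put
$$Q_{st}=\phi_s-\phi_t-\langle g_t,y_s-y_t\rangle-\tfrac12\|g_s-g_t\|^2.$$

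**Lemma 3.** *For all indices $s,t$, we have $Q_{st}\ge-D_s^2/2$.*

*Proof:* Convexity and $\frac12$-smoothness give
$$f_i(x_{is})\ge f_i(x_{it})+\langle G_{it},x_{is}-x_{it}\rangle+\|G_{is}-G_{it}\|^2.$$
Let $u^2=\frac1N\sum_i\|G_{is}-G_{it}\|^2$, which is at least $\|g_s-g_t\|^2$. Averaging over $i$ and using Cauchy–Schwarz gives
$$\phi_s-\phi_t-\langle g_t,y_s-y_t\rangle\ge u^2-uD_s\ge(u^2-D_s^2)/2.\qquad■$$

The next lemma carries errors through the recursive certificate of [9], written in a form close to [10], [11].

**Lemma 4.** *Consider any triples $(y_t,g_t,\phi_t)$ with $y_{t+1}=y_t-h_tg_t$, $g_\star=0$, and $\phi_\star=0$. Suppose $Q_{st}\ge-\delta_s$ for all $s,t$, where $\delta_s\ge0$ and $\delta_\star=0$. Put*
$$E_n=\tfrac12\|y_0-y_\star\|^2+3\sum_{t=0}^n(t+1)^3\delta_t.$$
*Then $\frac12\|y_n-y_\star\|^2\le E_n$ for all $n$. For $n=2^j-1$, also $(\rho^j-1)(\phi_n+\frac12\|g_n\|^2)\le E_n$.*

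*Proof:* Consider a block $[a,b]$ with $b=a+2^j-1$ and $2^j\mid a$, and let $r=\rho^j$. By induction, $\sum_{t=a}^{b-1}h_t=r-1$. Define
$$V_{ab}=\sum_{t=a}^{b-1}\Big[h_t(\phi_t-\phi_b)-\frac{h_t(h_t-1)}2\|g_t\|^2\Big]-\frac{r(r-1)}2\|g_b\|^2.$$
Let $z_s=y_s-g_s$ and $\psi_s=\phi_s-\frac12\|g_s\|^2$, so that $Q_{st}=\psi_s-\psi_t-\langle g_t,z_s-z_t\rangle$. Telescoping $\|y_t-z_s\|^2$ gives, for any $s$,
$$V_{ab}+\sum_{t=a}^{b-1}h_tQ_{st}=(r-1)(\psi_s-\psi_b)+\frac{\|y_a-z_s\|^2-\|y_b-z_s\|^2}2-\frac{r^2-1}2\|g_b\|^2.\tag{3}$$
Let $\sigma(t)$ be the number of ones in the binary expansion of $t$. We claim that
$$-V_{ab}\le\sum_{t=a}^{b-1}\rho^{1+2\sigma(t-a)}\delta_t+r(r-1)\delta_b.\tag{4}$$
For $j=0$ both sides vanish. For the induction step, let $[a,b]$ have halves $[a,m]$ and $[m+1,b]$, each with parameter $r$. Then $h_m=1+r/\rho$. Put $\Delta=\psi_m-\psi_b$ and $e=z_b-z_m$. The definition of $V$ gives
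$$V_{ab}-V_{am}-V_{m+1,b}=\sqrt2\,r\Delta+\frac{r^2}\rho\|g_m\|^2-\rho r^2\|g_b\|^2.$$
Let $T_s$ denote expression (3) for the block $[m+1,b]$. Since $y_{m+1}=z_m-(r/\rho)g_m$,
$$T_m+T_b+Q_{mb}=r\Delta+\frac{r^2}{\rho^2}\|g_m\|^2+\frac r\rho\langle g_m,e\rangle-r^2\|g_b\|^2.$$
Also $Q_{bm}=-\Delta-\langle g_m,e\rangle$. Combining these identities and using $1+2\rho=\rho^2$,
$$V_{ab}=V_{am}+\rho^2V_{m+1,b}+\rho\sum_{t=m+1}^{b-1}h_t(Q_{mt}+Q_{bt})+\rho Q_{mb}+rQ_{bm}.$$
In the resulting bound on $-V_{ab}$, the weight of $\delta_m$ is $r(r-1)+\rho r\le\rho r^2$. The weight of $\delta_b$ is $\rho^2r(r-1)+\rho(r-1)+r\le\rho r(\rho r-1)$. The other weights in the second half are multiplied by $\rho^2$. This proves (4).

Now take $s=\star$ in (3). Since $Q_{\star t}\ge0$,
$$\tfrac12\|y_b-y_\star\|^2+(r-1)\psi_b+\tfrac{r^2-1}2\|g_b\|^2\le\tfrac12\|y_0-y_\star\|^2-V_{0b}\quad\text{for }a=0,$$
and the same holds for a general block with $y_a,V_{ab}$ in place of $y_0,V_{0b}$. As $\rho^{1+2\sigma(t-a)}\le3(t+1)^3$, the second assertion follows.

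For the first assertion, suppose $2^{j+1}\mid a$, so that $h_b=1+r/\rho$. From $Q_{\star b}\ge0$,
$$\tfrac12\|y_{b+1}-y_\star\|^2\le\tfrac12\|y_b-y_\star\|^2-h_b\psi_b+\tfrac{(r/\rho)^2-1}2\|g_b\|^2.$$
Add the preceding inequality for the block $[a,b]$. Using (4), $\psi_b=Q_{b\star}\ge-\delta_b$, and $r(r-1)+\sqrt2r\le\rho r^2$, we obtain
$$\tfrac12\|y_{b+1}-y_\star\|^2\le\tfrac12\|y_a-y_\star\|^2+3\sum_{t=a}^b(t+1)^3\delta_t.$$
The binary expansion of $n$ partitions $[0,n-1]$ into such blocks. Summing over them completes the proof. ■

### B. Disagreement estimate

We apply Lemma 4 with $\delta_t=D_t^2/2$.

**Lemma 5.** *For all $t$, we have $D_t\le R/(\sqrt N(t+1)^3)$ and $E_t\le5R^2/6$.*

*Proof:* We have $D_0=0$. If the first bound holds up to index $t$, then
$$E_t\le\tfrac12R^2+\tfrac32R^2\sum_{s\ge2}s^{-3}\le\tfrac56R^2.$$
Lemma 4 gives $\|y_t-x^\star\|\le1.3R$. The root mean square of the $\|G_{it}\|$ is therefore at most $\zeta+\frac12(1.3R+D_t)\le\zeta+R$. The disagreement at time $k_t+1$ is at most
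$$D_t+h_t(\zeta+R)\le(t+2)^2\omega R/\sqrt N.$$
The zero steps that follow divide it by at least $\omega(t+2)^5$, which gives the bound on $D_{t+1}$. ■

### C. Proof of Theorem 1

Let $n=2^j-1$ with $j\ge1$. Apply the quadratic upper bound for each $f_l$ around $x_{ln}$ and average over $l$:
$$f(x_{in})-f^\star\le\phi_n+\langle g_n,x_{in}-y_n\rangle+\tfrac14\big(\|x_{in}-y_n\|^2+D_n^2\big)\le\phi_n+\tfrac12\|g_n\|^2+ND_n^2.$$
By Lemmas 4 and 5, this is at most
$$\frac{5R^2}{6(\rho^j-1)}+\frac{R^2}{(n+1)^6}\le\frac{3LR^2}{(n+1)^p}.$$
For $n=0$, the last bound follows directly from smoothness.

For the index $n$ that defines $\hat x_i(k)$, we have $n\le k$ and
$$k<k_{2n+1}\le2(n+1)\big(2+\chi\log\omega+5\chi\log(2k+2)\big).$$
This proves the stated bound. If the steps from time $k_n$ on vanish, then $x_i(k)$ is a convex combination of the $x_{ln}$, so it obeys the same bound. ■

## V. Convergence Rate: Proof of the Lower Bound

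Subsections V-A to V-C show that accuracy $\epsilon$ requires order $\epsilon^{-q}$ steps of size at least $k^{-1/10}$, even when all costs are equal. Subsection V-D shows that, when the costs differ, almost all such steps must be of order $\chi\log k$ rounds apart.

Replacing $f_i(x)$ by $4f_i(Rx)/(LR^2)$ and $\alpha$ by $L\alpha/4$, we assume $L=4$ and $R=1$. Auxiliary symbols are local to each proof.

### A. Centralized schedules

**Definition 6.** A *schedule* is any finite nonnegative sequence $h$, and its *mass* is the sum of its entries. It generates the trajectories $z_{t+1}=z_t-h_t\nabla\psi(z_t)$.

- It is *$\epsilon$-accurate* if the final gap is at most $\epsilon\|z_0-z^\star\|^2$ for every convex 4-smooth $\psi$, every minimizer $z^\star$, and every $z_0$.
- Its *expansion* $\Gamma(h)$ is the supremum of $\max_t\|z_t-z^\star\|/\|z_0-z^\star\|$ over convex 1-smooth $\psi$, minimizers $z^\star$, and $z_0\ne z^\star$.

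We use two results from the literature. In both, the dimension is arbitrary.

*Interpolation* [16]. Finitely many triples $(z_t,g_t,\psi_t)$ are points, gradients, and values of a convex 1-smooth function if and only if $\psi_s-\psi_t-\langle g_t,z_s-z_t\rangle\ge\frac12\|g_s-g_t\|^2$ for all $s,t$.

*Step counts* [15, Theorem 2.2]. Let $\kappa>1$ and $h\in\mathbb R^n$. Suppose the supremum of $\|z_n-z^\star\|/\|z_0-z^\star\|$, over all 1-smooth, $1/\kappa$-strongly convex functions and all $z_0\ne z^\star$, is less than 1. Then $\#\{t:h_t\ge A\}\le CnA^{-q}$ for $0<A\le\kappa$.

We need the following consequence. Let $\kappa,P\ge2$. If a schedule has $n$ nonzero steps and the same supremum for its last iterate is at most $P$, then
$$\#\{t:h_t\ge A\}\le C(n+\kappa^q\log P)A^{-q},\qquad0<A\le\kappa.\tag{5}$$
Indeed, by Lemma 4 with $\delta_t=0$, a silver block of length $O(\kappa^q)$ halves the distance to the minimizer. Delete the zero steps, append $O(\log P)$ such blocks, and apply the cited theorem.

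### B. Reduction to truncated steps

We first bound $\epsilon^{-q}$ in terms of $\sum_t\min\{h_t,A\}$. The chain in Lemma 7 follows [12]–[14], with the circular arc of [14] replaced by a spiral. An estimate with the same order of loss appears in [15]. The inequality in Lemma 8 and the idea of sweeping a threshold are also due to [15]. We prove the forms that we need.

**Lemma 7.** *Let $h$ be $\epsilon$-accurate, $A\ge e^{40}$, and $\gamma=4/\log A$. Select $r\ge0$ steps, called cuts, with sizes $b_1,\dots,b_r\ge A$ in order of time. Let $s_1,\dots,s_{r+1}$ be the masses of the gaps they leave. Then*
$$\prod_{i=1}^r\frac{b_i}{s_i+A}\le e^{2\gamma r}\sqrt{4\epsilon(s_{r+1}+A)}.$$

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$. Put $\theta_1=\pi/2-\gamma$ and $u=e^{\mathrm i\theta_1}$. The spiral sector
$$K=\{\varrho e^{\mathrm i\theta}:0\le\theta\le\theta_1,\ 0\le\varrho\le e^{\gamma(\theta_1-\theta)}\}$$
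is convex. Its highest point is $u$, and its rightmost point is $e^{\gamma\theta_1}$. The function
$$\phi(w)=\max_{g\in K}\{\langle g,w\rangle-\tfrac12|g|^2\}$$
is nonnegative, convex, and 1-smooth, and its gradient is the projection onto $K$. Every $(g_1,g_2)\in K$ satisfies $0\le g_2\le g_1/\gamma$ and $(g_1,0)\in K$. Hence, for $Y\ge0$,
$$\phi(w)=0\ \text{ if }w_1\le-Y/\gamma,\ w_2\le Y;\qquad\partial_2\phi(w)=0\ \text{ if }w_2\le0.\tag{6}$$

*One gap.* We build a trajectory of $\phi$ backward from $u+4\mathrm i$, where the gradient is $u$. Given a point $w^+$ and the preceding step $h_t$, let $g$ maximize $\langle w^+,g\rangle+\frac{h_t-1}2|g|^2$ over $K$. Put $w=w^++h_tg$. First-order optimality says that $g=\nabla\phi(w)$.

All these points have $w_1>0$ and $w_2\ge4$. Therefore $\langle w,g\rangle\ge\langle w,u\rangle-\frac12>3>2|g|^2$.

If $g$ is real, this forces it to be the rightmost point of $K$. In that case we keep this $g$ for all earlier steps, since moving right does not change the projection.

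Otherwise $e^{(\gamma-\mathrm i)s}g\in K$ for small $s\ge0$, and the projection inequality gives
$$\langle w,\mathrm ig\rangle\ge\gamma\langle w-g,g\rangle\ge\tfrac\gamma2\langle w,g\rangle.$$
The inequality between the outer terms persists as $w$ moves along $-g$. So $\arg w+\frac\gamma2\log|w|$ does not decrease along the forward step. Consequently, every point with a nonreal gradient has $|w|\le5e^{\pi/\gamma}$.

The starting point $(X_i,Y_i)$ for gap $i$ thus has $Y_i\le5e^{\pi/\gamma}$ and $X_i\le1+e^{\pi\gamma/2}s_i$. As $\gamma\le1/10$ and $A=e^{4/\gamma}$,
$$V_i:=X_i+Y_i/\gamma\le e^{\pi\gamma/2}(s_i+A).$$

*The chain.* Set $D_1=1$, $\ell_1=0$, and
$$a_i=D_i/V_i,\qquad\ell_{i+1}=a_iY_i,\qquad D_{i+1}=a_i\big((b_i-1)\cos\gamma-4\big).$$
With $\delta=D_{r+1}/(1+2s_{r+1})$, define
$$F(x)=\sum_{i=1}^ra_i^2\,\phi\Big(\frac{x_i-\ell_i}{a_i}-\frac{Y_i}\gamma,\ \frac{\ell_{i+1}-x_{i+1}}{a_i}\Big)+\mathcal H_\delta(x_{r+1}-\ell_{r+1}).$$
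This function is nonnegative, convex, and 2-smooth, and $F(0)=0$. Start at $(1,0,\dots,0)$.

Inductively, gap $i$ begins with $x_i=\ell_i+D_i$ and all later coordinates zero. While both arguments of term $i$ are positive, (6) shows that no other term acts on $x_i,x_{i+1},\dots$. These arguments therefore follow the constructed trajectory, and cut $i$ leaves $x_{i+1}=\ell_{i+1}+D_{i+1}$.

During the last gap the Huber term has constant slope $\delta$, and its final value is $D_{r+1}^2/(2+4s_{r+1})$. This value is at most $\epsilon$. Finally, $(b_i-1)\cos\gamma-4\ge e^{-0.4\gamma}b_i$, so $D_{i+1}/D_i\ge e^{-2\gamma}b_i/(s_i+A)$. ■

**Lemma 8.** *Let $\beta=(1+\rho)/2$ and $\varphi(x)=p\beta x^q-\log x$. Then $\varphi\ge1$, and $\varphi(x+y+1)\le\varphi(x)+\varphi(y)$ for all $x,y>0$.*

*Proof:* The minimum of $\varphi$ is $p(1+\log\beta)>1$. The derivative $\varphi'(x)=(\beta x^q-1)/x$ first increases strictly and then decreases strictly to zero.

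Let $G=\varphi(x)+\varphi(y)-\varphi(x+y+1)$, with $x\le y$. Then
$$G\ge\varphi(x)-(x+1)\min\{\max\varphi',\ \beta y^{q-1}\}.$$
So $G$ is eventually positive if $x\to0$, if $x\to\infty$, or if $y\to\infty$ with $x$ bounded. A negative infimum would therefore be attained at a critical point, where $\varphi'(x)=\varphi'(y)=\varphi'(x+y+1)$.

The shape of $\varphi'$ forces $x=y$ and allows only one solution of $\varphi'(x)=\varphi'(2x+1)$. That solution is $\rho$, because $\varphi'(\rho)=\varphi'(\rho^2)=1$. But $G(\rho,\rho)=0$. ■

**Lemma 9.** *If $h$ is $\epsilon$-accurate, $\epsilon\le1$, and $A\ge e^{40}$, then*
$$\epsilon^{-q}\le C\epsilon^{-8/\log A}A^{q-1}\Big(A+\sum_t\min\{h_t,A\}\Big).$$

*Proof:* Choose an absolute $c_1>0$ with $\varphi(x)\ge c_1(x+1)^q$ for all $x>0$. Put $\varphi_1(x)=c_1x^q-\frac12\log x$. Subadditivity of $x^q$ gives
$$\varphi_1(x+y+1)\le\varphi(x)+\varphi_1(y).\tag{7}$$
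For $y\ge A$, take as cuts the $r=r(y)$ steps larger than $y+A$. In the notation of Lemma 7, put $m_i=s_i+A$ and $b_i'=b_i-A$. Define
$$\Phi(y)=y^q\Big[\sum_{i=1}^r\Big(\varphi\big(\tfrac{m_i}y\big)+\log\tfrac{b_i'}y\Big)+\varphi_1\big(\tfrac{m_{r+1}}y\big)-\tfrac12\log(4\epsilon y)\Big].$$
Since $\varphi_1$ is bounded below, there is an absolute $c_0\in(0,1]$ such that the bracket is at least $r+1$ for $y\le Y:=c_0/\epsilon$. If $Y<A$, the lemma is immediate, so assume $Y\ge A$.

When $y$ reaches $b_i'$, cut $i$ disappears, and $m_i,m_{i+1}$ merge into $m_i+m_{i+1}+y$. We remove tied cuts one at a time. By Lemma 8 and (7), $\Phi$ does not increase at these points. Between them,
$$\Phi(y)=p\beta\sum_{i\le r}m_i^q+c_1m_{r+1}^q+y^q\Lambda,\qquad\Lambda=\sum_{i\le r}\log\frac{b_i'}{m_i}-\tfrac12\log(4\epsilon m_{r+1}).$$
Lemma 7 gives $\Lambda\le2\gamma r$, so $\Phi'(y)\le2\gamma\Phi(y)/y$ for $y\le Y$. Hence
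$$Y^q\le\Phi(Y)\le Y^{2\gamma}\Phi(A).$$
At $y=A$, the bounds $m_i\ge A$ and $\Lambda\le2\gamma r$ give $\Phi(A)\le CA^{q-1}\sum_im_i$. Finally, $\sum_im_i\le A+2\sum_t\min\{h_t,A\}$. ■

### C. Removing the tiny steps

We want to apply (5) to short blocks without counting their tiny steps. Lemma 10 shows that tiny steps can be deleted from a block of moderate expansion. Lemma 11 shows that an accurate schedule has few blocks of large expansion. Both use the standard fact that a step of size $b\ge0$ on a convex 1-smooth function is a $\max\{1,b-1\}$-Lipschitz map.

**Lemma 10.** *Let $h$ have at most $m$ steps, all at most $B$, where $B\ge2$. Suppose $\Gamma(h)\le P$ and $256m^4B^4P^2\vartheta\le1$. Let $h'$ be obtained by setting the steps smaller than $\vartheta$ to zero. Then $\Gamma(h')\le2P$.*

*Proof:* Suppose not. Take a convex 1-smooth $\psi$ minimized at 0, and an $h'$-trajectory with $\|z_0\|=1$ whose norm first exceeds $2P$ at time $T$. Then $h_{T-1}>2$. Divide $\{0,\dots,T-1\}$ into runs, each ending with its only step larger than 2.

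On a run $[a,b]$, let $\xi_a,\dots,\xi_b$ be the $h$-trajectory of $\psi$ from $\xi_a=z_a$, and put $g_t=\nabla\psi(\xi_t)$. The Lipschitz bound gives
$$\|g_t\|\le\|\xi_t\|\le2P,\qquad\|\xi_b-h_bg_b-z_{b+1}\|\le2BP\vartheta(b-a).$$
Set $\hat z_t=z_0-\sum_{s<t}h_sg_s$ and $E=2mBP\vartheta$. Then $e_t=\hat z_t-\xi_t$ is constant on each run. Moreover, $\|e_t\|\le E$ and $\|\hat z_T-z_T\|\le E$.

We add a coordinate that separates the runs. Let $\nu=1/(2mB)$, $w_0=1$, and $w_{t+1}=(1-\nu h_t)w_t$, so that $w_t\ge\frac12$. Add an index $\star$ as a run of its own, with $\hat z,\xi,e,g,w$ all zero. Indices in different runs then satisfy $|w_s-w_t|\ge\nu$.

For $t<T$ and $t=\star$, assign to the point $(\hat z_t,w_t)$ the gradient $(g_t,\nu w_t)$ and the value $\psi(\xi_t)+\nu w_t^2/2$. The slack in the interpolation inequality for $(s,t)$ is at least
$$\tfrac12\nu(1-\nu)(w_s-w_t)^2-\langle g_t,e_s-e_t\rangle.$$
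Within a run this is nonnegative. Between runs it is at least $\nu^3/4-4PE\ge0$.

So these points form an exact $h$-trajectory of a convex 1-smooth function minimized at 0. It starts at norm $\sqrt2$ and reaches norm greater than $2P-E>\sqrt2P$. This contradicts $\Gamma(h)\le P$. ■

**Lemma 11.** *Let $h$ be 1-accurate, and let $B,P\ge2$. Suppose $h$ contains $2M+1$ disjoint blocks of consecutive steps, each with at most $m$ steps, no step above $B$, and expansion greater than $BP$. Then*
$$\Big(\frac P{96m^3B}\Big)^M\le5\Big(\frac{\sum_t\sqrt{h_t}}{M+1}\Big)^{2M+2}.$$

*Proof:* We turn blocks into amplifiers and connect them in series.

*One block.* Take a convex 1-smooth $\psi$ with $\min\psi=\psi(0)=0$, and a trajectory that expands by more than $BP$. The block has a step larger than 2. Let $s$ be the time of the first one. Up to time $s+1$ the norm grows by a factor of at most $B$. After rescaling, therefore, $\|z_{s+1}\|=1$ and the norm later exceeds $P$.

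The running maximum of the norm rises from 1 to more than $P$ in at most $m$ steps. So there is a time $t>s+1$ with
$$\tau:=\max_{s<l<t}\|z_l\|\le P,\qquad\|z_t\|\ge\tau+P/(2m).$$
Put $e=z_t/\|z_t\|$ and $z^\circ=z_{s+1}$. Replacing $\psi$ by $\psi\,\square\,P\|\cdot\|$ makes it $P$-Lipschitz. This preserves 1-smoothness and the trajectory from $s+1$ to $t$.

The convex function $\Psi=(\psi^*-\frac14\|\cdot\|^2)^*$ is $P$-Lipschitz. It satisfies $0\le\Psi(z)\le\|z\|^2$ and $\psi=\Psi\,\square\,\|\cdot\|^2$. Let $\phi(x,z)$ be the infimal convolution of $\max\{\Psi(z)+x-1,0\}$ with $x^2+\|z\|^2$. It is nonnegative, convex, and 2-smooth, and:

- $\phi(x,z^\circ)=0$ for $x\le0$;
- $\nabla\phi(x,z)=(1,\nabla\psi(z))$ for $x\ge2$, because the truncation is inactive at the proximal point;
- $0\le\partial_x\phi\le1$ and $\|\nabla_z\phi\|\le P$ everywhere.

*The series.* Give the objects for the $2j$-th block the index $j$, for $j=1,\dots,M$. Let $t_0=0$, and let $s_{M+1}$ be the final time. For $0\le j\le M$, let $\sigma_j$ be the mass of the steps at times in $[t_j,s_{j+1})$. This interval contains an unused block, so $\sigma_j>2$. Define
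$$\delta_0=\frac1{3\sigma_0},\qquad a_j=\frac{\delta_{j-1}}{mB},\qquad\Delta_j=\frac{a_jP}{4m},\qquad\delta_j=\frac{\Delta_j}{24m\sigma_j}.$$
With scalar variables $x_j,y_j$ and vector variables $Z_j$, let
$$F=\mathcal H_{\delta_0}(y_0-x_1)+\sum_{j=1}^M\Big[a_j^2\phi_j\Big(\frac{x_j-\ell_j}{a_j},\frac{Z_j}{a_j}\Big)+\mathcal H_{\Delta_j}\big(\langle e_j,Z_j\rangle-a_j\tau_j-y_j\big)+\mathcal H_{\delta_j}(y_j-x_{j+1})\Big].$$
Start from $y_0=1$, $Z_j=a_jz_j^\circ$, and all other variables zero. Define $\ell_j$ recursively as the value of $x_j$ at time $s_j$ when only the terms preceding $\phi_j$ are present. In that run $x_j$ is nondecreasing. Hence $\ell_j\ge0$, and in the full run the term $\phi_j$ and all later terms vanish, with their gradients, through time $s_j$.

Each term is 2-smooth, and only adjacent terms share variables, so $F$ is 4-smooth. Changing $y_0$ to 0 in the starting point gives $F=0$. Thus a minimizer lies at distance 1.

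We claim that $y_j-x_{j+1}\ge\delta_j$ at time $s_{j+1}$. For $j=0$, this difference is at least $1-2\delta_0\sigma_0\ge\delta_0$.

Assume the claim for $j-1$. The step at time $s_j$ raises $x_j-\ell_j$ to at least $2\delta_{j-1}=2mBa_j$. Afterwards $x_j$ falls by at most $a_j$ per unit of mass, so $(x_j-\ell_j)/a_j\ge2$ until time $t_j$. Hence $Z_j/a_j$ follows the trajectory of $\psi_j$ up to time $t_j$, and the next two terms vanish before that time.

At time $t_j$, the argument of $\mathcal H_{\Delta_j}$ is at least $2\Delta_j$. It falls by at most $a_jP+2\Delta_j\le8m\Delta_j$ per unit of mass. This term therefore has slope $\Delta_j$ until the elapsed mass exceeds $1/(8m)$. It adds at least $\Delta_j/(8m)=3\sigma_j\delta_j$ to $y_j$ by time $s_{j+1}$, and it never decreases $y_j$. Meanwhile $\mathcal H_{\delta_j}$ reduces $y_j-x_{j+1}$ by at most $2\sigma_j\delta_j$. This proves the claim.

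The final value of $F$ is thus at least $\delta_M^2/2$, so $\delta_M\le\sqrt2$. Since $\delta_j/\delta_{j-1}=P/(96m^3B\sigma_j)$, the left side of the lemma is at most $5\prod_{j=0}^M\sigma_j$. Apply the arithmetic–geometric mean inequality to the $\sqrt{\sigma_j}$, whose sum is at most $\sum_t\sqrt{h_t}$. ■

**Lemma 12.** *Let $k$ be sufficiently large. Let $h\in[0,\infty)^k$ be $\epsilon$-accurate, with $k^{-p}\le\epsilon\le k^{-p}\log^2k$. Then its mass is at most $k^{p+o(1)}$, uniformly in $h$. Moreover, the number $n$ of its steps of size at least $k^{-1/10}$ satisfies $n\ge c\epsilon^{-q}$.*

*Proof:* Put $\kappa=k^p$. On 1-smooth, $1/\kappa$-strongly convex functions, $h$ multiplies the distance to the minimizer by at most $\sqrt{2\kappa\epsilon}\le2\log k$. By (5),
$$\#\{t:h_t\ge A\}\le Ck(\log\log k)A^{-q},\qquad0<A\le\kappa.$$
Integrating gives $\sum_t\min\{h_t,\kappa\}\le C\kappa\log\log k$.

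Apply Lemma 7 with $A=e^{40}$, taking all steps above $\kappa$ as cuts. Bounding each factor $e^{2\gamma}(s_i+A)/\kappa$ by its exponential gives $\prod_i(b_i/\kappa)\le(\log k)^C$. So every step is at most $k^{p+o(1)}$, and
$$\#\{t:h_t\ge A\}\le k^{1+o(1)}A^{-q}\quad\text{for all }A>0.\tag{8}$$
Since $\frac12<q<1$, integration gives $\sum_th_t\le k^{p+o(1)}$ and $\sum_t\sqrt{h_t}\le k^{1+o(1)}$.

Now let $m=\lceil k^{1/500}\rceil$, and divide $h$ into $\lceil k/m\rceil$ blocks of at most $m$ consecutive steps. By (8) and $3q>2$, at most $k/m^2$ blocks contain a step above $B=m^3$.

At most $k/m^2$ other blocks have expansion above $m^{14}$. Otherwise Lemma 11, with $P=m^{11}$ and $M=\lceil k/(3m^2)\rceil$, would give $m^5/96\le m^{4+o(1)}$. Together, these exceptional blocks contribute at most $2k$ to $\sum_t\min\{h_t,m\}$.

Lemma 10 applies to every remaining block with $P=m^{14}$ and $\vartheta=k^{-1/10}$, because $256m^{44}\le k^{1/10}$. Suppose $n'$ steps of the block survive the deletion. By (5) with $\kappa=m$, they contribute at most $C(n'+m^q\log m)m^{1-q}$. All deleted steps together contribute at most $k$. Therefore
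$$\sum_t\min\{h_t,m\}\le C(nm^{1-q}+k\log m).$$
Apply Lemma 9 with $A=m$. Since $\epsilon^{-8/\log m}\le e^{4000p}$,
$$\epsilon^{-q}\le C(n+km^{q-1}\log m).$$
The last term is $o(\epsilon^{-q})$, because $\epsilon^{-q}\ge k/\log^2k$. ■

### D. The cost of disagreement

Fix $\vartheta\in(0,1)$. Call $s<t$ a *close pair* if they are consecutive elements of $\{l:\alpha_l\ge\vartheta\}$ and $t-s\le\chi\log(1/\vartheta)$.

**Lemma 13.** *Let $\alpha\in[0,\infty)^k$ have mass $S$ and $n'\ge24/\vartheta^2$ close pairs. Then*
$$\mathcal E_k(\alpha)\ge\frac{c\,\zeta^2\vartheta^6n'}{N^2S}.$$

*Proof:* Choose $\xi$ with $W\xi=\lambda\xi$, $|\lambda|=\mu$, $\sum_i\xi_i=0$, and $\sum_i\xi_i^2=N$. Put
$$\delta=\frac{\zeta\vartheta^2}{16},\qquad M=\frac{n'\vartheta^2}{24}\ge1,\qquad\theta=M^{-1/2},\qquad\eta=\frac{\delta M}{2NS}.$$
On $\mathbb R^2$, define
$$f_i(u,v)=\zeta\xi_iu+\mathcal H_\delta(u-\theta v)+\mathcal H_\delta(-u-\theta v)+\mathcal H_\eta(\theta v).$$
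These costs are convex and 3-smooth. They satisfy Assumption 1 with $x^\star=0$ and $f^\star=0$. We show that disagreement in $u$ drives the average of $v$ away from the solution.

The quantity $w_t=\frac1N\sum_i\xi_iu_i(t)$ obeys
$$w_{t+1}=\lambda w_t-\alpha_t(\zeta+e_t),\qquad|e_t|\le\delta.$$
Call $t$ *bad* if $|w_t|\ge2\delta$. At a bad time, some agent has $|u_i(t)|\ge2\delta$.

For each close pair $s<t$, the bad times in $[s,t]$ carry mass at least $\vartheta^2/12$. This is clear if $s$ or $t$ is bad. Otherwise $|w_{s+1}|\ge\zeta\vartheta/4$. Let $l\le t$ be the first time after $s$ that is not bad. Since $\mu^{l-s-1}\ge\vartheta$,
$$2\delta>|w_l|\ge\frac{\zeta\vartheta^2}4-\frac{3\zeta}2\sum_{s<j<l}\alpha_j,$$
which gives the claimed mass. Each time belongs to at most two of these intervals. So the bad times have total mass at least $M$, and in particular $M\le S$.

Let $y_i=\theta v_i$. Split $y=y^+-y^-$, where $y^\pm(0)=0$ and
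$$y^\pm(t+1)=Wy^\pm(t)+\frac{\alpha_t}M\pi^\pm(t),$$
$$\pi_i^+=\mathcal H_\delta'(u_i-y_i)+\mathcal H_\delta'(-u_i-y_i),\qquad\pi_i^-=\mathcal H_\eta'(y_i).$$
Both vectors are nonnegative, and their averages $\bar y^\pm$ are nondecreasing.

Suppose $\bar y^+(k)<\delta/N$. Then $y_i(t)<\delta$ for all $i$ and $t\le k$. At each bad time some $\pi_i^+$ is then at least $\delta$, and summing gives $\bar y^+(k)\ge\delta/N$, a contradiction.

Thus $\bar y^+(k)\ge\delta/N$. Also $\bar y^-(k)\le\eta S/M=\delta/(2N)$, so $\bar y(k)\ge\delta/(2N)\ge\eta$. By convexity,
$$\max_if(x_i(k))\ge\mathcal H_\eta(\bar y(k))\ge\frac{\eta\delta}{4N}=\frac{\delta^2M}{8N^2S}.\qquad■$$

### E. Proof of Theorem 2

Let $\alpha\in[0,\infty)^k$, and put $\epsilon=\max\{\mathcal E_k(\alpha),k^{-p}\}$. If $\epsilon>k^{-p}\log^2k$, the required bound holds for large $k$ because $p<2$. Assume otherwise.

When all costs are equal, (1) is centralized gradient descent. By translation and scaling, $\alpha$ is therefore $\epsilon$-accurate. Lemma 12 shows that its mass $S$ satisfies $\epsilon S\le k^{o(1)}$, and that it has $n\ge c\epsilon^{-q}$ steps of size at least $\vartheta=k^{-1/10}$.

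By Lemma 13, there are at most $k^{3/5+o(1)}$ close pairs. All other consecutive pairs of these $n$ steps are more than $\chi(\log k)/10$ rounds apart. Hence, for large $k$ and uniformly in $\alpha$,
$$c\epsilon^{-q}\le n\le1+k^{3/5+o(1)}+\frac{10k}{\chi\log k}\le\frac{11k}{\chi\log k}.$$
Thus $\epsilon\ge c(\chi\log k/k)^p$. For large $k$ this exceeds $k^{-p}$, so $\epsilon=\mathcal E_k(\alpha)$. Undoing the normalization proves the theorem. ■

## VI. Conclusion

The exponent $2/3$ is a limitation of power-law step sizes. With the best predetermined nonnegative step sizes, the same distributed recursion has the worst-case rate $\Theta((\log k/k)^{\log_2(1+\sqrt2)})$ on smooth convex costs, on every network with $0<\mu<1$. The lower bound does not cover negative, random, adaptive, or agent-dependent step sizes.
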